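# Order Optimal Regret Bounds for Online F-Measure Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online classification in which the learner is scored by the F-measure of its whole sequence of predictions, or by another linear-fractional metric. The `OFO` algorithm of Busa-Fekete et al. (2015) thresholds estimated class probabilities at half of the F-measure achieved so far. It is known to be consistent, but its rate was left open. The best regret guarantees for other algorithms are $\widetilde{\mathcal O}(\sqrt n)$. We decompose the regret of the realized ratio into a gap-weighted count of wrong decisions and a covariance penalty, and we control the threshold with a new potential function. Apart from an additive cost for estimating probabilities, `OFO` has regret $\mathcal O(\sqrt n)$ with no margin assumption. Under a margin condition with exponent $\kappa$, its regret is $\mathcal O(n^{(1-\kappa)/2})$ for $\kappa<1$, $\mathcal O(\log n)$ for $\kappa=1$, and bounded for $\kappa>1$. We prove matching lower bounds for all $\kappa\in[0,1]$. In the logarithmic regime we also find the optimal leading constant, which is attained by a label-free variant of `OFO`.

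## I. Introduction

In online classification, a learner repeatedly receives an instance, predicts its label, and observes the true label. When positive labels are rare, performance is commonly reported by the F-measure. This score is a ratio of two sums over the entire run. It is neither additive over rounds nor concave in the confusion matrix, so standard regret analysis does not apply.

Busa-Fekete, Szörényi, Dembczyński and Hüllermeier [2] proposed a simple rule, `OFO`: predict positive when the estimated probability exceeds half of the current F-measure. It stores two counters and has no parameters. They proved convergence in probability and left the rate open. Later work obtained rates by changing the algorithm [3], [5]. Two questions remained: how fast does `OFO` converge, and how fast can any algorithm converge?

We answer both, starting from an idea that Shah, Khurshid and Ghatak [1] use for Sharpe ratio bandits. They write the regret of a realized ratio as a weighted count of suboptimal pulls plus a covariance between the numerator and the reciprocal denominator. They control that covariance through the fluctuations of the pull counts. They then divide an error margin unevenly between two sources of uncertainty.

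We use this plan, but none of their theorems. In particular, their Efron–Stein bound of $n/2$ on the variance of a pull count requires independent decisions. A rule that tosses one coin and then repeats its decision has variance $n^2/4$. We instead absorb most of the covariance into the gaps, which works for every rule and therefore also yields lower bounds.

### A. Related Literature

All regrets below are on the cumulative scale, that is, $n$ times the loss in the score.

*1) Online optimization of non-decomposable metrics:* The algorithm of [3] learns the optimal threshold at rate $\widetilde{\mathcal O}(n^{-1/2})$. Kotłowski et al. [4] obtain regret $\mathcal O(\log n)$, plus estimation error, for smooth concave metrics, a class that excludes the F-measure. The closest work is [5], whose algorithm `SOLO` has regret $\widetilde{\mathcal O}(\sqrt n)$ for linear-fractional metrics. We know of no faster rate and no lower bound for the realized F-measure.

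*2) Batch theory:* The optimal threshold is half of the optimal F-measure [6], an instance of Dinkelbach's principle [7]. Batch guarantees appear in [10], [11]. The population optimum and the optimal expected score on a known test set agree asymptotically [8], and differ by $\mathcal O(\sqrt{\log n/n})$ [9].

*3) Other ratio and threshold problems:* Thresholding at the rate achieved so far also appears in foraging theory [12]. For renewal systems, Neely [13] proves square-root and logarithmic rates, with converses, for a Robbins–Monro method. His objective is a ratio of expectations, which has no covariance term. A related time-allocation problem is studied in [14]. For an additive threshold problem, Goldenshluger and Zeevi [15] found the same three margin regimes and used the van Trees inequality for a lower bound. Our treatment of estimation error follows plug-in classification [16].

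### B. Contributions

- **Regret decomposition for a realized ratio:** We give two-sided bounds that hold even for rules that see all instances in advance. Under a margin exponent $\kappa\ge1$, they reduce the discrepancy in [9] to $\mathcal O(1/n)$ for linear-fractional metrics.
- **Finite-time regret of `OFO`:** We obtain its rate for arbitrary probability estimates and every margin exponent. This removes the logarithmic factors from the known worst-case rate and improves its exponent whenever $\kappa>0$.
- **Matching lower bounds:** These rates are optimal even when the class probabilities are known. Hence the logarithmic guarantee of [4] cannot extend to the F-measure.
- **The optimal constant:** When the class probability has a continuous density near the threshold, we determine the exact asymptotic regret of `OFO` and the best achievable constant.

## II. Problem Formulation

### A. The Online Prediction Environment

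The pairs $(x_t,y_t)$ are i.i.d., and $\eta(x)$ denotes the conditional law of $y$ given $x$. In round $t$ the learner chooses a decision $k_t$ from a finite set with at least two elements.

An *online policy* may use $x_t$ and the history $\mathcal H_{t-1}$, which consists of the earlier pairs and an independent random seed. An *admissible rule* may also use all of $x_1,\dots,x_n$.

### B. The Linear-Fractional Objective

Fix known functions with $0\le a(y,k)\le b(y,k)\le1$, and assume
$$\mathbb E\big[\min_k b(y,k)\big]\ge p>0 .$$
For a classifier $g$, put $\alpha(g)=\mathbb E\,a(y,g(x))$ and $\beta(g)=\mathbb E\,b(y,g(x))\in[p,1]$.

**Definition 1.** The optimal score is $\xi^*=\sup_g\alpha(g)/\beta(g)$.

The F-measure has $y,k\in\{0,1\}$, $a=yk$ and $b=(y+k)/2$, so one may take $p=\mathbb P(y=1)/2$. The framework also covers $F_\beta$, the Jaccard index, and their micro-averaged versions.

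### C. Realized Score and Regret

Let
$$A_t=\sum_{i\le t}a(y_i,k_i),\qquad B_t=\sum_{i\le t}b(y_i,k_i),\qquad \bar\xi_t=A_t/B_t,$$
with $0/0=0$. Let $\xi_n^\sharp$ be the supremum of $\mathbb E\bar\xi_n$ over admissible rules that know the distribution.

**Definition 2.** The regret and the clairvoyant regret are
$$\mathcal R_n=n(\xi^*-\mathbb E\bar\xi_n),\qquad \mathcal R_n^\sharp=n(\xi^\sharp_n-\mathbb E\bar\xi_n).$$

### D. Gaps and the Margin Condition

Put $u=\xi^*b-a$ and $\bar u(x,k)=\mathbb E[u(y,k)\mid x]$. Then $u\in[\xi^*-1,\xi^*]$ and $|u|\le b$. Let $k^*(x)$ minimize $\bar u(x,\cdot)$, and write $\beta^*=\beta(k^*)$.

The quantity $d(g)=\xi^*\beta(g)-\alpha(g)$ is nonnegative and has infimum zero. Therefore $\mathbb E\,\bar u(x,k^*(x))=0$, and $k^*$ is an optimal classifier. Define
$$\Delta(x,k)=\bar u(x,k)-\bar u(x,k^*(x))\in[0,1],\qquad \Delta(x)=\min_{k\ne k^*(x)}\Delta(x,k),$$
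so that $d(g)=\mathbb E\,\Delta(x,g(x))$.

**Assumption 1 (Margin).** For some $\kappa\ge0$ and $c_M\ge1$, we have $\mathbb P(\Delta(x)\le v)\le c_Mv^\kappa$ for all $v>0$.

Every distribution satisfies this assumption with $\kappa=0$.

For the F-measure, identify $\eta(x)$ with $\mathbb P(y=1\mid x)$. Then we may take $k^*=\mathbb I\{\eta>\theta^*\}$, and $\Delta(x)=|\eta(x)-\theta^*|$. Here $\theta^*=\xi^*/2$ is the unique root of
$$\mathbb E(\eta-\theta)_+=\theta\,\mathbb E\eta. \tag{1}$$

### E. Notations

| Symbol | Description |
|---|---|
| $z_t=\xi^*-\bar\xi_t$ | Error of the realized score |
| $U_t=\xi^*B_t-A_t$ | Linearized error; $z_t=U_t/B_t$ if $B_t>0$ |
| $s_n=\sum_{t\le n}\mathbb I\{k_t\ne k^*(x_t)\}$ | Number of wrong decisions |
| $G_n=\sum_{t\le n}\Delta(x_t,k_t)$ | Gap-weighted count |
| $M_n=U_n-G_n$ | Noise in $U_n$ |
| $\rho_\kappa(n)=\sum_{t\le n}t^{-(1+\kappa)/2}$ | Target rate |

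The rate $\rho_\kappa(n)$ has order $n^{(1-\kappa)/2}$ for $\kappa<1$, order $\log n$ for $\kappa=1$, and order $1$ for $\kappa>1$. Unless stated otherwise, the constants $C,c>0$ depend only on $p,\kappa,c_M$ and may change between lines. Subscripts indicate further dependence.

## III. Regret Decomposition

A rule can shrink its denominator after good luck and enlarge it after bad luck. The expected ratio can therefore differ from the ratio of expectations. We measure this effect by the penalty
$$\Pi_n(\lambda)=\mathbb E\sum_{t=1}^n\Big(\frac{\lambda|M_n|}{n}-\Delta(x_t)\Big)_+ .$$

**Theorem 1.** Every admissible rule satisfies
$$\tfrac12\mathbb EG_n-\Pi_n(8/p^2)-C\ \le\ \mathcal R_n\ \le\ \tfrac5p\mathbb EG_n+\Pi_n(8/p^2)+C, \tag{2}$$
where $C$ depends only on $p$. Under Assumption 1,
$$\Pi_n(\lambda)\le C_\lambda\big(1+n^{(1-\kappa)/2}\big). \tag{3}$$

**Corollary 1.** Let $\bar\xi_n^*$ be the realized score of $k^*$. Under Assumption 1,
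$$-C\le n(\mathbb E\bar\xi_n^*-\xi^*)\le n(\xi_n^\sharp-\xi^*)\le C\big(1+n^{(1-\kappa)/2}\big).$$

### A. Proof Sketch of Theorem 1

We replace $n/B_n$ by $1/\beta^*$ in the noise term. Up to a constant, this leaves a covariance of size $\mathbb E[|M_n|s_n]/n$. Each wrong decision adds $|M_n|/n$ to the covariance and at least $\Delta(x_t)$ to $G_n$. Only instances with very small gaps leave a remainder. Appendix A gives the full proof.

**Remark 1.** The optimal expected score on a known test set lies between $\mathbb E\bar\xi_n^*$ and $\xi_n^\sharp$. All regret bounds below therefore hold for that benchmark as well.

## IV. `OFO` Algorithm for Linear-Fractional Metrics

The learner has an $\mathcal H_{t-1}$-measurable estimate $\hat\eta_t$ of $\eta$, produced by any method. Its error is $\varepsilon_t(x)=\|\hat\eta_t(x)-\eta(x)\|_1$, which is twice the total variation distance between the two laws.

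**Algorithm 1 (`OFO`).** Set $A_0=B_0=0$. For $t=1,2,\dots$:

1. Let $g_t(x)$ maximize $\mathbb E_{y\sim\hat\eta_t(x)}[a(y,k)-\bar\xi_{t-1}b(y,k)]$ over $k$.
2. Observe $x_t$ and play $k_t=g_t(x_t)$.
3. Observe $y_t$ and update $A_t$, $B_t$ and $\bar\xi_t$.

For the F-measure, step 1 thresholds $\hat\eta_t$ at $\bar\xi_{t-1}/2$, as in [2]. The algorithm does not use $n$, $p$, $\kappa$ or $c_M$.

## V. Regret Analysis for `OFO`

`OFO` is a stochastic approximation whose step size $1/B_t$ depends on its own past decisions. The step can be as small as $1/t$, and the restoring slope can be as small as $p$. The usual contraction argument then gives an exponent that deteriorates with $p$. The next theorem shows that the true exponent does not.

For $\kappa>0$, define the estimation cost
$$\omega_t=\mathbb E\big[\varepsilon_t(x_t)\,\mathbb I\{\Delta(x_t)\le\Lambda\varepsilon_t(x_t)\}\big],$$
where $\Lambda=\Lambda(p,\kappa)\ge2$ is fixed in Appendix C. For $\kappa=0$, set $\omega_t=\mathbb E\,\varepsilon_t(x_t)$.

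**Theorem 2.** `OFO` satisfies the following bounds.

(a) With no margin assumption, $n\,\mathbb E|z_n|\le C\big(\sqrt n+\sum_{t\le n}\mathbb E\,\varepsilon_t(x_t)\big)$.

(b) With no margin assumption, if $\hat\eta_t=\eta$ for all $t$, then $\mathbb Ez_n^4\le C/(n+1)^2$.

(c) Under Assumption 1 with $\kappa>0$, $\mathbb EG_n\le C\big(\rho_\kappa(n)+\sum_{t\le n}\omega_t\big)$.

### A. Proof Sketch of Theorem 2

Define the convex function
$$h(z)=\sup_g\,[z\beta(g)-d(g)]. \tag{4}$$
With exact probabilities, $g_t$ attains this supremum at $z=z_{t-1}$. The noiseless dynamics are $\dot B=h'(z)$ and $\dot z=-h(z)/B$, and they conserve $B\,h(z)$.

This conserved quantity can have corners, where noise makes it grow. We replace it by a smooth potential that is comparable to $U^2$ and has bounded drift under exact probabilities. The replacement is possible because $\log(h(z)/z)$ varies by at most $\log(1/p)$ over all $z>0$. Appendices B and C give the full proof.

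### B. Finite-Time Regret of `OFO`

**Theorem 3.** Under Assumption 1, for every $n\ge1$, `OFO` satisfies
$$\max\{\mathcal R_n,\mathcal R_n^\sharp\}\le C\Big(\rho_\kappa(n)+\sum_{t=1}^n\omega_t\Big).$$

*Proof.* Note that $1+n^{(1-\kappa)/2}\le2\rho_\kappa(n)$. For $\kappa=0$, apply Theorem 2(a) to $\mathcal R_n=n\mathbb Ez_n$. For $\kappa>0$, combine Theorem 2(c) with Theorem 1. Corollary 1 transfers the bound to $\mathcal R_n^\sharp$. ∎

**Remark 2.** The population score of the final classifier $g_{n+1}$ is within $d(g_{n+1})/p$ of $\xi^*$. With exact probabilities and $\kappa\le3$, Theorem 2(b) and Lemma 1 below bound this loss by $Cn^{-(1+\kappa)/2}$ in expectation.

## VI. Minimax Lower Bound on the Regret

Consider the F-measure. Let $\mathcal P_\kappa$ consist of the distributions with $x\in[0,1]$, $\eta(x)=x$ and $\mathbb P(y=1)\ge1/8$ that satisfy Assumption 1 with $c_M=16$. Only the law of $x$ is unknown.

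**Theorem 4.** For each $\kappa\in[0,1]$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$, every online policy satisfies
$$\sup_{\mathcal P_\kappa}\ \min\{\mathcal R_n,\mathcal R_n^\sharp\}\ge c\,\rho_\kappa(n).$$

### A. Proof Sketch of Theorem 4

For $\kappa<1$, we place an atom of mass $q$ at distance $L/\sqrt n$ from the optimal threshold, on an unknown side. Learning the side adds order $q\sqrt n/L$ to $\mathbb EG_n$.

The general bound (3) has the same order in $n$, so it is not sufficient. On this instance, however, the penalty is at most $Cq\sqrt n\exp(-cL^2)+C$, and a large constant $L$ separates the two terms. The case $\kappa=1$ follows from Theorem 5. Appendix D gives the full proof.

**Remark 3 (Order optimality of `OFO`).** By Theorems 3 and 4, the minimax regret on $\mathcal P_\kappa$ is $\Theta(\rho_\kappa(n))$ for every $\kappa\in[0,1]$. `OFO` attains all these rates simultaneously.

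## VII. On the Constants in the Upper and Lower Bounds

Consider the F-measure with known $\eta$. Suppose that the law of $\eta(x)$ has a continuous density $f$ in a neighborhood of $\theta^*$. Put $\varphi(x)=\bar u(x,k^*(x))$ and
$$\sigma_\eta^2=\mathbb E\varphi^2,\qquad \sigma_y^2=\mathbb E\,u(y,k^*(x))^2=\sigma_\eta^2+\mathbb E\big[\eta(1-\eta)(k^*-\theta^*)^2\big].$$

*Label-free `OFO`* updates its two counters with $\eta(x_t)$ in place of $y_t$, a substitution also used in [4]. It is still scored on the true labels.

For the lower bound, let $P_s$ multiply the law of $x$ by $1+s\varphi(x)$ and keep $\eta$ unchanged. Let $\nu_\delta$ be the prior on $s\in[-\delta,\delta]$ with density $\delta^{-1}\cos^2(\pi s/(2\delta))$.

**Theorem 5.** As $n\to\infty$,
$$\frac{\mathcal R_n(\texttt{OFO})}{\log n}\to\frac{f(\theta^*)\sigma_y^2}{8(\beta^*)^3},\qquad \frac{\mathcal R_n(\text{label-free }\texttt{OFO})}{\log n}\to\frac{f(\theta^*)\sigma_\eta^2}{8(\beta^*)^3}.$$
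The second constant is locally optimal:
$$\liminf_{\delta\to0}\ \liminf_{n\to\infty}\ \inf_{\text{online policies}}\ \frac{1}{\log n}\int\mathcal R_n(P_s)\,\nu_\delta(\mathrm ds)\ \ge\ \frac{f(\theta^*)\sigma_\eta^2}{8(\beta^*)^3}.$$

The proof is in Appendix E. For example, if $\eta(x)$ is uniform on $[0,1]$, then $\theta^*=(3-\sqrt5)/2$. The two constants are approximately $0.0446$ and $0.0082$, so label noise costs `OFO` a factor of about $5.4$.

## VIII. Partitioning of the Error Budget

A wrong decision is caused by the probability error $\varepsilon_t$ or by the threshold error $z_{t-1}$. The second error feeds back into the dynamics, so we split the gap unevenly to make its coefficient small. Writing $P$ for the law of $x$, define
$$\zeta_t=h(z_{t-1})-[z_{t-1}\beta(g_t)-d(g_t)]\ge0,\qquad w_t=\int\varepsilon_t\,\mathbb I\{\Delta\le\Lambda\varepsilon_t\}\,\mathrm dP .$$

**Lemma 1.** For any $\Lambda\ge2$,
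$$\zeta_t\le\int\varepsilon_t\,\mathrm dP,\qquad \zeta_t\le\frac{2|z_{t-1}|}{\Lambda}+w_t,\qquad d(g_t)\le c_M(2|z_{t-1}|)^{1+\kappa}+2w_t .$$

*Proof.* Write $z=z_{t-1}$ and $\varepsilon=\varepsilon_t(x)$. The function $a-\bar\xi_{t-1}b=zb-u$ takes values in an interval of length one. Each estimated expectation in Algorithm 1 thus has error at most $\varepsilon/2$, and $g_t(x)$ maximizes $\mathbb E[zb-u\mid x]$ to within $\varepsilon$. Comparison with $k^*(x)$ gives
$$\Delta(x,g_t(x))\le|z|+\varepsilon. \tag{5}$$

If $\Delta(x)>|z|+\varepsilon$, both $g_t(x)$ and the exact maximizer equal $k^*(x)$. Hence $\zeta_t\le\int\varepsilon\,\mathbb I\{\Delta\le|z|+\varepsilon\}\,\mathrm dP$, which gives the first bound. If $\Lambda\varepsilon<\Delta\le|z|+\varepsilon$, then $\varepsilon\le2|z|/\Lambda$, which gives the second.

Finally, separating the cases $\varepsilon\le|z|$ and $\varepsilon>|z|$ in (5) gives
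$$\Delta(x,g_t(x))\le2|z|\,\mathbb I\{\Delta\le2|z|\}+2\varepsilon\,\mathbb I\{\Delta\le2\varepsilon\}.$$
Integration proves the third bound. ∎

**Remark 4.** Suppose that $\mathbb E\,\varepsilon_t(x)^q\le\delta_t^q$ for all $x$ and some $q>1+\kappa$. Then $\omega_t\le C_q\delta_t^{1+\kappa}$. This is immediate for $\kappa=0$. For $\kappa>0$, a fixed $x$ contributes at most $\delta_t\min\{1,(\Lambda\delta_t/\Delta(x))^{q-1}\}$, and summing over dyadic ranges of $\Delta(x)$ with Assumption 1 gives the claim. In particular, an estimator with $\delta_t=\mathcal O(t^{-1/2})$ leaves the regret at $\mathcal O(\rho_\kappa(n))$.

## IX. Conclusion

The minimax regret of online F-measure optimization is $\Theta(\sqrt n)$, and it falls to $\Theta(\log n)$ as the margin exponent rises to one. The original `OFO` rule attains every rate in this range without tuning. In the smooth case, its label-free variant also attains the optimal constant.

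The upper bounds cover all the linear-fractional metrics of Section II. The lower bounds and exact constants are proved for the F-measure. We have not optimized the dependence on $p$, which matters when positive labels are extremely rare.

## Appendix A: Proof of Theorem 1 and Corollary 1

Let $\mathcal E_t=\{\sum_{i\le t}\min_kb(y_i,k)\ge p(t+1)/4\}$. The multiplicative Chernoff bound gives, for all $t\ge0$,
$$\mathbb P(\mathcal E_t^c)\le\exp(-pt/8). \tag{6}$$

**Step 1: The noise.** We have
$$M_n=\sum_{t\le n}\bar u(x_t,k^*(x_t))+\sum_{t\le n}\big[u(y_t,k_t)-\bar u(x_t,k_t)\big].$$
The first sum has centered i.i.d. terms. The second is a martingale when the seed and all instances are revealed at time zero and the labels are revealed in order. In both sums, each increment conditionally lies in an interval of length one. The Hoeffding–Azuma inequality yields
$$\mathbb EM_n=0,\qquad \mathbb P(|M_n|\ge v\sqrt n)\le4\exp(-v^2/2). \tag{7}$$

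**Step 2: The covariance term.** Let $W_n=|\sum_{t\le n}b(y_t,k^*(x_t))-n\beta^*|$. Then $\|W_n\|_2\le\sqrt n$ and $|B_n-n\beta^*|\le s_n+W_n$. On $\mathcal E_n$,
$$1\le\frac n{B_n}\le\frac4p,\qquad \Big|\frac n{B_n}-\frac1{\beta^*}\Big|\le\frac{4(s_n+W_n)}{p^2n}, \tag{8}$$
and
$$nz_n=\frac n{B_n}G_n+\frac{M_n}{\beta^*}+M_n\Big(\frac n{B_n}-\frac1{\beta^*}\Big).$$

The variables $nz_n$, $G_n$ and $M_n$ are bounded in absolute value by $2n$. By (6), their expectations on $\mathcal E_n^c$ are bounded. By Cauchy–Schwarz, $\mathbb E[|M_n|W_n]\le Cn$. Therefore
$$\Big|\mathcal R_n-\mathbb E\Big[\frac n{B_n}G_n;\mathcal E_n\Big]\Big|\le\frac{4}{p^2n}\mathbb E[|M_n|s_n]+C. \tag{9}$$

**Step 3: Absorbing the covariance.** A wrong decision in round $t$ adds at least $\Delta(x_t)$ to $G_n$. Thus, on every sample path and for every $v\ge0$,
$$vs_n\le G_n+\sum_{t\le n}(v-\Delta(x_t))_+.$$
For $\tau\in(0,1/2]$, take $v=4|M_n|/(\tau p^2n)$ to obtain
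$$\frac{4}{p^2n}\mathbb E[|M_n|s_n]\le\tau\,\mathbb EG_n+\tau\,\Pi_n\Big(\frac4{\tau p^2}\Big). \tag{10}$$
Equations (8)–(10) with $\tau=1/2$ prove (2).

**Step 4: The margin.** The count $N(v)=\#\{t\le n:\Delta(x_t)\le v\}$ is binomial, so $\|N(v)\|_2\le nc_Mv^\kappa+1$. Put $v_i=\lambda i/\sqrt n$ and split according to the events $i-1\le|M_n|/\sqrt n<i$. Cauchy–Schwarz and (7) give
$$\Pi_n(\lambda)\le\sum_{i\ge1}2v_i\,(nc_Mv_i^\kappa+1)\exp\big(-(i-1)^2/4\big),$$
which proves (3).

For Corollary 1, the rule $k^*$ has $s_n=G_n=0$, so (9) gives the first inequality. The second holds by definition. The third follows from (2), (3) and $G_n\ge0$. ∎

## Appendix B: Auxiliary Lemmas Used in Theorem 2

By (4), $h$ is convex and $1$-Lipschitz, with $h(0)=0$ and $pz\le h(z)\le z$ for $z>0$. Hence $\ell(z)=\log(h(z)/z)$ is nondecreasing and locally Lipschitz on $(0,\infty)$, with values in $[\log p,0]$. Moreover, $0\le z\ell'(z)\le1/p$ almost everywhere.

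For $z>0$, define
$$j(z)=\frac2p\big[\ell((1+p)z)-\ell(z)\big],\qquad J(z)=\int_0^z j(v)\frac{\mathrm dv}v ,$$
and set $j=J=0$ for $z\le0$. Note that $h((1+p)z)\le h(z)+pz\le2h(z)$ for $z>0$. We obtain
$$0\le j\le\frac2p,\qquad |zj'(z)|\le\frac2{p^2}\ \text{ a.e.},\qquad 0\le J\le2\log\frac1p . \tag{11}$$
The last bound uses the identity
$$\int_0^\infty[\ell((1+p)v)-\ell(v)]\frac{\mathrm dv}v=\log(1+p)\,[\ell(\infty)-\ell(0+)].$$

### A. The Gap of a Nearly Greedy Classifier

**Lemma 2.** Let $z>0$, let $g$ be a classifier, and put $\zeta=h(z)-[z\beta(g)-d(g)]$. Then
$$d(g)\le j(z)h(z)+2\zeta/p .$$

*Proof.* By (4),
$$(1+p)(h(z)-\zeta)+p\,d(g)=(1+p)z\beta(g)-d(g)\le h((1+p)z).$$
Let $Q=h((1+p)z)/((1+p)h(z))\ge1$, so that $\log Q=pj(z)/2$. Using $1-1/Q\le\log Q$, we get
$$p\,d(g)\le h((1+p)z)(1-1/Q)+2\zeta\le2h(z)\log Q+2\zeta .$$
Dividing by $p$ proves the claim. ∎

### B. Drift of the Potential

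The pair $(U_t,B_t)$ stays in the convex cone $\{|U|\le B\}$. On this cone, define
$$V(U,B)=U^2\exp\big(2J(U/B)\big),\qquad V(0,0)=0,$$
and let $S_t=(V(U_t,B_t)+t+1)^{1/2}$. By (11), $U^2\le V\le p^{-4}U^2$. Consequently,
$$\sqrt{t+1}\le S_t\le C(t+1),\qquad |z_t|\le\frac{4S_t}{p(t+1)}+\mathbb I\{\mathcal E_t^c\}. \tag{12}$$

**Lemma 3.** There is a constant $C_0$, depending only on $p$, such that for all $r\in[1,4]$, `OFO` satisfies
$$\mathbb E[S_t^r\mid\mathcal H_{t-1}]\le S_{t-1}^r+C_0S_{t-1}^{r-1}\zeta_t+C_0S_{t-1}^{r-2}.$$

*Proof.* **Smoothness.** Write $V=B^2\Phi(z)$, where $z=U/B$ and $\Phi(z)=z^2\exp(2J(z))$. Then
$$\Phi'=2z(1+j)\exp(2J),\qquad \Phi''=2\big[(1+j)(1+2j)+zj'\big]\exp(2J)\quad\text{a.e.}$$
The function $\Phi'$ is continuous at zero and locally Lipschitz elsewhere. By (11), it is Lipschitz on $[-1,1]$.

Both components of $\nabla V=(B\Phi',\,B(2\Phi-z\Phi'))$ have the form $B\psi(U/B)$, with $\psi$ bounded and Lipschitz. Such a function is Lipschitz on the cone, because $B'|z-z'|\le|B-B'|+|U-U'|$ for any two points $(U,B)$ and $(U',B')$ of the cone with ratios $z$ and $z'$. Thus $\nabla V$ is Lipschitz, with $\nabla V(0,0)=0$. Explicitly,
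$$\nabla V=2U\exp(2J)\,(1+j,\,-zj),\qquad |\nabla V|\le C|U|.$$

**Drift.** Given $\mathcal H_{t-1}$, the increment of $(U,B)$ has mean $(d,\beta)=(d(g_t),\beta(g_t))$. Evaluate the gradient at $(U,B)=(U_{t-1},B_{t-1})$. If $U\le0$, then $\nabla V\cdot(d,\beta)=2Ud\le0$. If $U>0$, Lemma 2 and (11) give
$$\nabla V\cdot(d,\beta)=2U\exp(2J)\,\big[d-j\,(h(z)-\zeta_t)\big]\le8p^{-5}U\zeta_t .$$

**Moments.** Let $D=S_t^2-S_{t-1}^2$. The increments of $(U,B)$ are bounded and $\nabla V$ is Lipschitz, so
$$|D|\le CS_{t-1},\qquad \mathbb E[D\mid\mathcal H_{t-1}]\le C(S_{t-1}\zeta_t+1).$$
For $X\ge-1$ and $\gamma\in(0,2]$, we have $(1+X)^\gamma\le1+\gamma X+X^2$. For $\gamma\le1$ this follows from concavity. For $\gamma>1$, multiply $(1+X)^{\gamma-1}\le1+(\gamma-1)X$ by $1+X$. Taking $X=D/S_{t-1}^2$ and $\gamma=r/2$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

**Part (a).** Lemma 3 with $r=1$, Lemma 1 and $S_{t-1}\ge\sqrt t$ give
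$$\mathbb ES_n\le1+C_0\sum_{t\le n}\big(\mathbb E\,\varepsilon_t(x_t)+t^{-1/2}\big).$$
The claim follows from (12) and (6).

**Part (b).** Here $\zeta_t=0$. Lemma 3 with $r=2$ gives $\mathbb ES_t^2\le C(t+1)$. With $r=4$, it then gives $\mathbb ES_t^4\le C(t+1)^2$. Apply (12) and (6).

**Part (c).** Assumption 1 remains valid when $\kappa$ is decreased, and $\rho_2$ is bounded. We may therefore assume $\kappa\le2$. Put $r=1+\kappa$, $S=S_{t-1}$ and $m_t=\mathbb ES_t^r$.

For $\tau\in(0,1)$, considering the cases $S^2\ge t/\tau$ and $t\le S^2<t/\tau$ shows that
$$S^{r-2}\le\tau S^r/t+C_\tau t^{r/2-1}.$$
Lemma 1 and (12) show that
$$S^{r-1}\zeta_t\le\frac{8S^r}{p\Lambda t}+Ct^{r-1}\big(w_t+\mathbb I\{\mathcal E_{t-1}^c\}\big).$$
Choose $\tau$ and $\Lambda\ge2$ so that $C_0(\tau+8/(p\Lambda))\le\kappa/4$. Since $\mathbb Ew_t=\omega_t$, Lemma 3 and (6) give
$$m_t\le\Big(1+\frac\kappa{4t}\Big)m_{t-1}+Ct^{r/2-1}+Ct^{\kappa}\omega_t .$$

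Let $v_t=m_t/(t+1)^\kappa$, so that $v_0=1$. From $\log(1+1/t)\ge1/(2t)$, we get
$$\Big(1+\frac\kappa{4t}\Big)\Big(1+\frac1t\Big)^{-\kappa}\le\exp\Big(-\frac\kappa{4t}\Big)\le1-\frac\kappa{8t}.$$
Hence $v_t\le v_{t-1}-\kappa m_{t-1}/(8t^r)+C(t^{-r/2}+\omega_t)$. Summing over $t$ yields
$$\sum_{t\le n}\frac{m_{t-1}}{t^r}\le C\Big(\rho_\kappa(n)+\sum_{t\le n}\omega_t\Big).$$

By (12) and (6), the same bound holds for $\sum_{t\le n}\mathbb E|z_{t-1}|^r$. Finally, $\mathbb EG_n=\sum_{t\le n}\mathbb E\,d(g_t)$, so the third inequality of Lemma 1 finishes the proof. ∎

## Appendix D: Proof of Theorem 4

Corollary 1 gives $\mathcal R_n^\sharp\ge\mathcal R_n-C$, so it suffices to bound $\mathcal R_n$. We take $p=1/16$.

For $\kappa=1$, apply Theorem 5 with $x$ uniform on $[0,1]$, where $f=1$ and $\sigma_\eta>0$. For $|s|\le1/2$, the density of $x$ under $P_s$ lies in $[1/2,3/2]$, so $P_s\in\mathcal P_1$. A sufficiently small fixed $\delta$ gives the claim.

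Now let $\kappa\in[0,1)$.

**Step 1: Two instances.** Put $\delta=L/\sqrt n$ and $q=\delta^\kappa/2$, where the absolute constant $L\ge1$ is chosen below. Take $n$ large enough that $\delta\le1/60$ and $nq\ge1$.

Let $\theta_\pm=1/3\pm\delta$. Under $P_\pm$, the instance $x$ takes the values $0,\frac14,\frac13,1$ with probabilities $\frac12-q,\ \frac12-\mu_\pm,\ q,\ \mu_\pm$, where
$$\mu_\pm=\frac{\theta_\pm(1/8+q/3)-q(1/3-\theta_\pm)_+}{1-7\theta_\pm/4}\in[0.08,\,0.27].$$
Substitution in (1) shows that the optimal threshold is $\theta_\pm$. Also $\mathbb Ex\ge1/8$.

The atom at $1/3$ has gap $\delta$, and the other atoms have gaps at least $1/15$. Hence
$$\mathbb P(\Delta\le v)\le q\,\mathbb I\{v\ge\delta\}+\mathbb I\{v\ge1/15\}\le16v^\kappa,$$
so $P_\pm\in\mathcal P_\kappa$.

The formula for $\mu_\pm$ is Lipschitz in $\theta_\pm$, uniformly in $q$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives $\mathrm{KL}(P_+\|P_-)\le c_0\delta^2$ for an absolute constant $c_0\ge1$.

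**Step 2: The gap-weighted count.** Let $T=\lceil1/(2c_0\delta^2)\rceil\le n$. For $t\le T$, Pinsker's inequality shows that the two laws of $\mathcal H_{t-1}$ are within total variation $1/2$.

The correct decision at $x_t=1/3$ differs between the two instances. Given $x_t=1/3$, the two error probabilities therefore sum to at least $1/2$. Thus
$$\max_\pm\mathbb E_\pm G_n\ge\frac{Tq\delta}4\ge\frac{q\sqrt n}{8c_0L}.$$

**Step 3: The penalty.** Let $\lambda=8/p^2$, and let $N$ count the rounds with $x_t=1/3$. Then $\|N\|_2\le2nq$. Under either instance,
$$\Pi_n(\lambda)\le\frac\lambda n\,\mathbb E\big[N|M_n|;\ \lambda|M_n|>L\sqrt n\big]+\lambda\,\mathbb E\big[|M_n|;\ \lambda|M_n|>n/15\big].$$
By Cauchy–Schwarz and (7), this is at most $C_1q\sqrt n\exp(-c_1L^2)+C_1$, with absolute constants $C_1,c_1>0$.

Choose $L$ so that $C_1\exp(-c_1L^2)\le1/(32c_0L)$. By (2), one of the two instances has
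$$\mathcal R_n\ge\frac{q\sqrt n}{32c_0L}-C .$$
Since $q\sqrt n\ge n^{(1-\kappa)/2}/2\to\infty$, the theorem follows. ∎

## Appendix E: Proof of Theorem 5

Constants in this appendix may depend on the fixed distribution. The density assumption implies Assumption 1 with $\kappa=1$.

### A. Exact Regret of the Two Algorithms

Label-free `OFO` is Algorithm 1 for the labels $y'=\eta(x)\in[0,1]$, with the same formulas for $a$ and $b$. That problem has the same $p$, $\xi^*$, $k^*$, $\beta^*$ and $\Delta$. We treat both algorithms together, with $\sigma=\sigma_y$ or $\sigma=\sigma_\eta$. In Steps 1 and 2, the quantities $U_t,B_t,z_t$ are computed from the labels used in the algorithm's counters.

**Step 1: Wrong decisions.** Theorem 2(b) gives $\|z_{t-1}\|_4\le C/\sqrt t$. By (5),
$$\mathbb P(k_t\ne k^*(x_t)\mid\mathcal H_{t-1})\le C|z_{t-1}|.$$
The compensator of $s_t$ therefore has $L^2$ norm at most $C\sqrt t$. Its martingale part has norm at most $\sqrt t$. Thus $\|s_t\|_2\le C\sqrt t$.

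**Step 2: The threshold.** Let $U_t^*$ be the value of $U_t$ under the decisions $k^*(x_i)$. It is a centered i.i.d. sum with variance $t\sigma^2$.

The $i$th increment of $U_t-U_t^*$ is bounded in absolute value by $\mathbb I\{k_i\ne k^*(x_i)\}$. Its conditional mean is $d(g_i)\le Cz_{i-1}^2$. Consequently,
$$\|U_t-U_t^*\|_2\le C\sum_{i\le t}\|z_{i-1}\|_4^2+(\mathbb Es_t)^{1/2}=o(\sqrt t).$$
Step 1 also gives $B_t/t\to\beta^*$ in probability. By the central limit theorem, $\sqrt t\,z_t$ converges in law to $\mathcal N(0,\sigma^2/(\beta^*)^2)$.

The classifier $g_{t+1}$ has threshold $\theta^*-z_t/2$, so $d(g_{t+1})=(f(\theta^*)/8+o(1))z_t^2$ as $z_t\to0$. The variables $t\,d(g_{t+1})\le Ctz_t^2$ are bounded in $L^2$, and hence uniformly integrable. It follows that $t\,\mathbb E\,d(g_{t+1})$ converges to $f(\theta^*)\sigma^2/(8(\beta^*)^2)$, and so
$$\mathbb EG_n=\Big(\frac{f(\theta^*)\sigma^2}{8(\beta^*)^2}+o(1)\Big)\log n .$$

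**Step 3: The realized score.** Now compute $U_n$ and $B_n$ from the true labels. We have $\mathbb EU_n=\mathbb EG_n$ and $\|U_n\|_2\le\|s_n\|_2+\|M_n\|_2\le C\sqrt n$. By (6), (8) and Cauchy–Schwarz,
$$\Big|\mathcal R_n-\frac{\mathbb EG_n}{\beta^*}\Big|\le\frac Cn\|U_n\|_2\,\|s_n+W_n\|_2+C\le C .$$
This proves both limits.

### B. The Local Lower Bound

Let $\theta_s$ and $\beta_s$ be the optimal threshold and denominator under $P_s$. By (1), $\theta_s$ solves
$$H(\theta,s):=\mathbb E\big[(1+s\varphi)\big((\eta-\theta)_+-\theta\eta\big)\big]=0 .$$
The function $H$ is continuously differentiable near $(\theta^*,0)$. Since $\varphi=\theta^*\eta-(\eta-\theta^*)_+$, its derivatives there are $\partial_\theta H=-2\beta^*$ and $\partial_sH=-\sigma_\eta^2$.

Hence $\theta_s$ is continuously differentiable near zero, with $\theta_0'=-\sigma_\eta^2/(2\beta^*)$, and $\beta_s\to\beta^*$ as $s\to0$. For small $\delta$, the laws $P_s$ with $|s|\le\delta$ admit common values of $p$ and $c_M$ with $\kappa=1$. If $f(\theta^*)\sigma_\eta^2=0$, the claim follows from Theorem 1, so assume that this product is positive.

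**Step 1: Reduction to estimation.** Let $I$ be the interval $\{\theta_s:|s|\le\delta\}$, and let $g_t$ be the classifier that the policy uses in round $t$. Since $|\varphi|\le1$, its expected gap under $P_s$ is at least
$$(1-\delta)\int_{\{\eta\in I\}}(\theta_s-\eta)\big(g_t-\mathbb I\{\eta>\theta_s\}\big)\,\mathrm dP .$$
Draw $s$ from $\nu_\delta$. Given $\mathcal H_{t-1}$, the posterior mean of this expression is minimized by $g_t=\mathbb I\{\eta>\hat\theta_t\}$, where $\hat\theta_t=\mathbb E[\theta_s\mid\mathcal H_{t-1}]\in I$. Therefore, with expectations including the prior,
$$\mathbb E\,\Delta(x_t,k_t)\ge\frac{1-\delta}2\Big(\inf_If\Big)\,\mathbb E(\hat\theta_t-\theta_s)^2 .$$

One observation has Fisher information $\mathcal I(s)=\int\varphi^2/(1+s\varphi)\,\mathrm dP$, and the prior has Fisher information $\pi^2/\delta^2$. The van Trees inequality [17] states that every estimator based on $t-1$ observations satisfies
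$$\mathbb E(\hat\theta_t-\theta_s)^2\ge\frac{\big(\int\theta_s'\,\mathrm d\nu_\delta\big)^2}{(t-1)\int\mathcal I\,\mathrm d\nu_\delta+\pi^2/\delta^2}.$$
Summing over $t\le m$ gives, uniformly over policies as $m\to\infty$,
$$\int\mathbb E_sG_m\,\mathrm d\nu_\delta\ge(\gamma_\delta-o(1))\log m,\qquad\text{where}\quad \lim_{\delta\to0}\gamma_\delta=\frac{f(\theta^*)\sigma_\eta^2}{8(\beta^*)^2}. \tag{13}$$

**Step 2: Return to the realized score.** Fix $\tau\in(0,1/2]$. By (9), (10) and (3),
$$\mathcal R_n(P_s)\ge\mathbb E_s\big[(n/B_n-\tau)G_n;\ \mathcal E_n\big]-C_\tau ,$$
and the integrand is nonnegative. Put $v=\tau/(4c_M)$ and $m=\lfloor n/\log n\rfloor$. By (6) and Hoeffding's inequality, the following hold outside an event of probability at most $3\exp(-c_\tau n)$, uniformly in $s$:

- the event $\mathcal E_n$ occurs;
- $W_n\le\tau n$;
- at most $\tau n/2$ rounds have $\Delta(x_t)\le v$.

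Suppose that all three hold. If $s_n\le\tau n$, then $B_n\le n(\beta_s+2\tau)$. If $s_n>\tau n$, then $G_n\ge v\tau n/2$, whereas $G_m\le m=o(n)$. In both cases, for large $n$,
$$(n/B_n-\tau)\,G_n\ge\Big(\frac1{\beta_s+2\tau}-\tau\Big)G_m .$$
It follows that
$$\mathcal R_n(P_s)\ge\Big(\frac1{\beta_s+2\tau}-\tau\Big)\mathbb E_sG_m-C_\tau .$$
Integrate over $\nu_\delta$, and apply (13) together with $\log m\sim\log n$. Letting $n\to\infty$, then $\delta\to0$, and finally $\tau\to0$ completes the proof. ∎
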